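# Supply Function Equilibrium under Nodal Pricing and Uncertain Load: A Tight Bound on Efficiency Loss per Congested Line

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an electricity market on an arbitrary DC network. Suppliers with convex costs submit unrestricted supply functions before the load is known, and are paid locational marginal prices, which never exceed $\bar p$. Suppose that each supplier owns one generator of capacity at most $K$, and that the load density decays at exponential rate at most $\kappa<1$ per generator capacity. We prove that the expected efficiency loss at every equilibrium is at most $\bar pK(1+\mathbb E k)/(1-\kappa)$, where $k$ is the number of congested lines. For given $\kappa$ and $\mathbb Ek$, this bound does not depend on the number of suppliers, the topology or the admittances. The constant $1/(1-\kappa)$ is optimal, and no finite constant works for $\kappa\ge1$. Under the same assumptions, strategic bidding costs no more, in expectation, than the worst outage of $k+1$ generators together with a load increase that vanishes with $\kappa$. We also prove bounds linear in the number of lines with flow limits in two further settings: Gaussian load errors of any size, and firms with many generators under a stronger condition on the load.

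**Index Terms:** Electricity markets, supply function equilibrium, locational marginal pricing, congestion, price of anarchy.

## I. Introduction

In a nodal electricity market, generators submit offer curves and the independent system operator (ISO) computes the cheapest dispatch that the network can carry. Each generator is then paid the marginal price at its own bus. Truthful offers give the efficient dispatch. However, a supplier can often raise its price by withholding output, and it can choose its offer so as to congest or decongest a line.

How much does this behavior cost, and which feature of the network determines the cost? Xiao, Bandi and Wei [1] posed this question and gave a topology-dependent bound on the price of anarchy (PoA). In their model, a bid is one scalar, there is a single price, and line limits act as constraints on the bids. The game with free offer curves and nodal prices is much less tractable. Its payoffs are not concave, pure equilibria may fail to exist, and with deterministic load the PoA is unbounded [5].

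We answer the question for this game when the load is uncertain and prices are bounded. The feature of the network that controls the worst-case loss is the *number of congested lines*.

- **Upper bound.** Suppose that each supplier owns one generator, and that the load density decays at rate at most $\kappa<1$ per generator capacity. Then the expected loss of the *whole market* is at most $1/(1-\kappa)$ times the expected price-taking profit of $k+1$ generators, where $k$ lines are congested (Theorem 1). This holds on every network and for pure, mixed and coarse correlated equilibria.
- **Tightness.** The constant is optimal for every $\kappa\in(0,1)$, even for dominant-strategy equilibria on stars. No bound of this form holds for $\kappa\ge1$ (Theorem 2).
- **Extensions.** If we count all lines that have flow limits, the loss remains bounded independently of the number of suppliers in two more cases. One is Gaussian load error of any fixed size relative to generator capacity (Theorem 3). The other is arbitrary ownership of generators, under a two-sided condition on the load density (Theorem 4).

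Section II discusses earlier work, and Section III sets up the market. Section IV states the main results and Section V the extensions. Section VI concludes. All proofs are in the appendices.

## II. Related Works

Three lines of work are relevant. The first allows arbitrary supply functions under uncertain demand, following Klemperer and Meyer [2]. Wilson [3] derived equilibrium conditions on networks, and Holmberg and Philpott [4] solved symmetric radial cases. These papers describe equilibria, and do not bound the loss on general networks. Tang and Jain [5] gave the negative results for deterministic load mentioned above.

The second line restricts each bid to a scalar and obtains PoA bounds, first without a network [6], [7], and then with one [1], [8]. Lin and Bitar [8] use nodal prices. They assume that the ISO moves simultaneously with the suppliers and that no supplier is pivotal at its own bus. They describe the sequential game, in which suppliers anticipate the dispatch, as seemingly out of reach, and they leave ownership across buses for future work. We treat the sequential game. Since we need random load and bounded prices, our theorems do not imply the deterministic bounds of these papers.

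The third line uses randomness to show that large auctions are nearly efficient, an idea due to Swinkels [9]. With $N$ bidders and a fixed number of indivisible goods, Feldman et al. [10] obtain relative loss $O(N^{-1/2})$ under random arrivals. Cole and Tao [11] obtain $O(N^{-1/2}\log N)$ under binomial supply and gross substitutes. Both bound each bidder's influence separately and add the bounds, so the guarantee on total loss grows with $N$. Faster rates are known for a single good under assumptions on the distribution of private values [12].

We borrow from this line the use of noise, and the comparison with one fixed deviation [13]. The new step is to charge each supplier's inefficiency to its share of the marginal unit of load. These shares have a common budget of $k+1$. For linear offers, the budget is the familiar count of marginal generators in a basic solution. Our comparison with a handicapped optimum is in the spirit of [14], [15].

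## III. System Model

The power system is a connected graph with bus set $\mathcal N$, under the DC flow model. There are $m$ lines with flow limits $f_1,\dots,f_m$. Let $A$ be the matrix whose first row is $\mathbf 1^T$ and whose other rows are the shift factors of these $m$ lines. An injection vector $y$ is feasible if
$$Ay\in\mathcal F:=\{0\}\times\prod_{e=1}^m[-f_e,f_e].$$
We write $a_i$ for the column of bus $i$, and $U$ for the range of $A$.

Generators are located at the buses in $\mathcal N_g\subseteq\mathcal N$. Several generators at one location are represented by repeating a column of $A$. Until Section V-B, each supplier owns one generator. Generator $n$ produces $s_n\in[0,\bar s_n]$, and $K:=\max_n\bar s_n$. We set $s_i=0$ for $i\notin\mathcal N_g$.

Each bus also has a non-strategic injection $x_i\in\mathbb R$, at cost $g_i(x_i)$. It represents demand response, load shedding and curtailment.

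**Assumption 1.** Each cost $c_n:[0,\bar s_n]\to\mathbb R$ is continuous, convex and nondecreasing, with $c_n(0)=0$. Each $g_i:\mathbb R\to[0,\infty)$ is convex with slopes in $[\underline p,\bar p]$. It satisfies $g_i(0)=0$ and $g_i(x)\to\infty$ as $x\to+\infty$.

Assumption 1 holds throughout. One may think of $\bar p$ as the value of lost load.

The load $d\in\mathbb R^{\mathcal N}$ is random, with finite mean. The constraints depend on it only through the *effective load* $u=Ad$.

**Definition 1.** The load is *$\kappa$-regular* if $u$ has a density $\varphi$ on $U$ such that
$$\varphi(u+ta_n)\ge e^{-\kappa t/\bar s_n}\varphi(u)\qquad\text{for all }u\in U,\ t\ge0,\ n\in\mathcal N_g. \tag{1}$$

The condition is one-sided, so loads may be nonnegative. They may also be correlated. If $d$ has a density that satisfies (1) along the unit vectors $e_n$, then integration over $\ker A$ gives (1).

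**Example 1.** Independent exponential, logistic or Laplace loads are $\kappa$-regular if the scale at each generator bus is at least $\bar s_n/\kappa$. Much less is needed when $m$ is small. In a radial network, the limited lines cut the buses into $m+1$ zones, and (1) concerns only the total loads of the zones.

### A. Benchmark: Social Optimum

The least cost of serving a net load $y$ without the generators is
$$G(y)=\min\Big\{\sum_i g_i(x_i):A(x-y)\in\mathcal F\Big\}.$$
By Assumption 1, the minimum is attained. The function $G$ is convex, and its subgradients lie in $[\underline p,\bar p]^{\mathcal N}$. The socially optimal cost is
$$C^*(d)=\min_{0\le s\le\bar s}\ \sum_n c_n(s_n)+G(d-s).$$
We write $C^*_{-T}(d)$ for the same minimum when the generators in $T$ are out of service.

### B. Supply Function Bidding and Nodal Prices

A bid is any continuous convex function $b_n:[0,\bar s_n]\to\mathbb R$. It encodes the supply function $p\mapsto\arg\max_q\{pq-b_n(q)\}$. Step functions are included, and capacity can be withheld entirely by pricing it above $\bar p$.

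After the load is realized, the ISO solves
$$V_b(d)=\min\Big\{\sum_n b_n(s_n)+\sum_i g_i(x_i):\ 0\le s\le\bar s,\ A(s+x-d)\in\mathcal F\Big\}. \tag{2}$$
Among the optimal solutions, it selects the $(s,x)$ of least Euclidean norm. The vector of nodal prices is a subgradient $p\in\partial V_b(d)$, which is unique for almost every $u$. The optimality conditions give
$$p\in\partial G(d-s),\qquad s_n\in\arg\max_q\{p_nq-b_n(q)\}. \tag{3}$$

Supplier $n$ earns $\pi_n(b,d)=p_ns_n-c_n(s_n)$. The true cost of the dispatch is $C(b,d)=\sum_nc_n(s_n)+G(d-s)$.

Let $k=k(b,d)$ be the number of lines at their limits. Only linearly independent constraints need be counted. Formally, $k+1$ is the rank of the first row of $A$ together with the rows of these lines.

**Definition 2.** A random bid profile $b$, independent of $d$, is an *equilibrium* if
$$\mathbb E\,\pi_n(b,d)\ge\mathbb E\,\pi_n(b_n',b_{-n},d)\qquad\text{for every }n\text{ and every bid }b_n'.$$
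Its *efficiency loss* is $L=\mathbb E[C(b,d)-C^*(d)]$.

This is the notion of coarse correlated equilibrium. It includes mixed Nash equilibria, and for deterministic $b$ it is the usual supply function equilibrium (SFE).

We do not prove existence for unrestricted bids. Our upper bounds use only the truthful deviation $b_n'=c_n$. They therefore also apply when each supplier has a finite menu of bids that contains its true cost. In that case a mixed equilibrium exists by Nash's theorem.

## IV. Efficiency Loss at Equilibrium

### A. Marginal Shares

**Definition 3.** For fixed bids, the *marginal share* of supplier $n$ is $\ell_n=\partial s_n/\partial d_n$.

This is the fraction of an extra unit of load at bus $n$ that generator $n$ itself would serve.

**Proposition 1.** For every bid profile, the dispatch is Lipschitz in $d$, and $s_n$ is nondecreasing and 1-Lipschitz in $d_n$. For almost every $u\in U$,
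$$0\le\ell_n\le1,\qquad\sum_{n\in\mathcal N_g}\ell_n\le k+1.$$

*Proof:* See Appendix A.

Next we relate marginal shares to incentives. Let $\Pi_n(p)=\max_q\{pq-c_n(q)\}$ be the profit of a price taker at price $p$. The *lost opportunity cost* of supplier $n$ is
$$r_n=\Pi_n(p_n)-\pi_n\ge0.$$
Let $\hat\pi_n=\pi_n(c_n,b_{-n},d)$ be its profit after switching to the truthful bid.

**Proposition 2.** Fix a bid profile and a supplier $n$. Suppose that $u$ has a density $\varphi$, and that $\rho:U\to[0,\infty)$ satisfies $\mathbb E\rho(u)<\infty$ and
$$\varphi(u)\le\varphi(u+ta_n)+\int_0^t(\rho\varphi)(u+za_n)\,dz\qquad\text{for all }u\in U,\ t\ge0. \tag{4}$$
Then
$$\mathbb E[\hat\pi_n-\pi_n]\ \ge\ \mathbb E\big[\,r_n-\bar s_n\rho\min\{r_n,\Pi_n(p_n)\}-\ell_n\Pi_n(p_n)\big]. \tag{5}$$
In particular, for a $\kappa$-regular load,
$$\mathbb E[\hat\pi_n-\pi_n]\ \ge\ (1-\kappa)\,\mathbb Er_n-\mathbb E[\ell_n\Pi_n(p_n)]. \tag{6}$$

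*Proof:* See Appendix B.

By (6), a supplier that withholds output but is never marginal recovers at most a fraction $\kappa$ of its lost opportunity cost through higher prices. For $\kappa<1$, withholding pays only for suppliers that are sometimes marginal. Proposition 1 limits how much of this there can be in total.

### B. Analysis of Efficiency Loss

*1) Upper Bound:* Let $R$ be the sum of the $k+1$ largest numbers $\Pi_n(p_n)$, or of all of them if there are fewer. Define the optimal cost under a contingency of order $j$ by
$$C^*_j(d)=\max\Big\{C^*_{-T}(d+\Delta):\ |T|\le j,\ \Delta\ge0,\ \mathbf 1^T\Delta\le\tfrac{\kappa}{1-\kappa}\,jK\Big\}.$$

**Theorem 1.** Suppose that each supplier owns one generator and that the load is $\kappa$-regular with $\kappa<1$. On every network, every equilibrium satisfies
$$L\ \le\ \frac{\mathbb ER}{1-\kappa}\ \le\ \frac{\bar pK\,(1+\mathbb Ek)}{1-\kappa} \tag{7}$$
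and
$$\mathbb E\,C(b,d)\ \le\ \mathbb E\,C^*_{k+1}(d). \tag{8}$$

*Proof:* See Appendix C.

The theorem has several consequences.

First, it bounds the PoA. Suppose that all marginal costs, including those of the $g_i$ on $x>0$, are at least $\underline c>0$. Let $D=\mathbb E\,\mathbf 1^Td>0$. Then $\mathbb EC^*\ge\underline cD$, and so
$$\frac{\mathbb E\,C}{\mathbb E\,C^*}\ \le\ 1+\frac{\bar p}{\underline c}\cdot\frac{(1+\mathbb Ek)K}{(1-\kappa)D}.$$
If $D$ is of order $NK$, and $\bar p/\underline c$ and $\kappa$ are fixed, the relative loss is $O((1+\mathbb Ek)/N)$. The load noise need not grow with $N$, and suppliers may be pivotal or alone at their buses.

Second, $k$ counts the lines that are actually congested, which a market monitor observes. Since $\Pi_n(p_n)\le\bar s_np_n^+$, the first inequality in (7) bounds the loss in terms of $\kappa$, prices, capacities and congestion counts. No knowledge of the costs is needed. For a bound that does not refer to the equilibrium, use $k\le m$.

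Third, (8) does not contain $\bar p$ explicitly. It compares market power with a reliability contingency. For small $\kappa$, the strategic behavior of all suppliers together is essentially no worse than losing $k+1$ generators.

Finally, (6) holds separately for each profile of costs and bids. Hence the theorem also covers Bayes–Nash equilibria with private costs independent of the load. If supplier $n$ could gain $\varepsilon_n$ by bidding truthfully, as under no-regret learning, the bounds in (7) increase by $\sum_n\varepsilon_n/(1-\kappa)$.

*2) Tightness:* Neither the constant nor the range of $\kappa$ in (7) can be improved.

**Theorem 2.** For every $\kappa\in(0,1)$ and $\varepsilon>0$, there is a market on a star network, with independent, nonnegative, $\kappa$-regular loads, that has a pure SFE in dominant strategies with
$$L\ \ge\ (1-\varepsilon)\,\frac{\bar pK\,(1+\mathbb Ek)}{1-\kappa}.$$
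Consequently, for every $\kappa\ge1$, the ratio $L/[\bar pK(1+\mathbb Ek)]$ is unbounded over markets with $\kappa$-regular load.

*Proof:* See Appendix D.

Thus the supremum of $L/[\bar pK(1+\mathbb Ek)]$ is exactly $1/(1-\kappa)$ for $0<\kappa<1$. By this measure, meshed networks with loop flows are no worse than stars.

## V. Extensions

### A. Gaussian Load Errors

Gaussian loads are not $\kappa$-regular for any $\kappa$. Moreover, the forecast error at a bus may be much smaller than a generator. The next result covers both situations.

**Theorem 3.** Suppose that each supplier owns one generator and that $d=d^0+\zeta$. Here $d^0$ is any integrable random vector, and the $\zeta_i\sim N(0,\sigma_i^2)$, with $\sigma_i>0$, are independent of each other and of $d^0$. Define
$$\Sigma=\sum_{i\in\mathcal N}\sigma_i^2a_ia_i^T,\qquad\tau_i=\sigma_i^2\,a_i^T\Sigma^{-1}a_i,$$
where the inverse is taken on $U$. Every equilibrium satisfies
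$$\frac{L}{\bar pK}\ \le\ 2(1+\mathbb Ek)+\frac12\sum_{n\in\mathcal N_g}\tau_n\frac{\bar s_n^2}{\sigma_n^2}\ \le\ (m+1)\Big(2+\frac12\max_n\frac{\bar s_n^2}{\sigma_n^2}\Big).$$

*Proof:* See Appendix E.

The number $\tau_n$ is the leverage score of bus $n$ in the weighted shift-factor matrix. In a radial network, it is the bus's share of the error variance of its zone. The extra term therefore singles out large generators in zones with predictable load.

### B. Firms with Several Generators

Now let the generators be partitioned among firms in any way. A firm chooses all of its bids and earns the sum of the profits. Definition 2 applies with firms in place of suppliers. Let $\bar K$ be the largest total capacity of a firm.

A firm can use its output at one bus to move its price at another, so Proposition 2 no longer applies. A different argument gives the following bound.

**Theorem 4.** Suppose that $u$ has a density with
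$$\varphi(u+ta_i)\ge e^{-\kappa|t|/\bar K}\varphi(u)\qquad\text{for all }u\in U,\ t\in\mathbb R,\ i\in\mathcal N.$$
Suppose that $\eta>\kappa$ satisfies $\gamma:=\eta e^\eta<1$. On every network and for every pattern of ownership, every equilibrium satisfies
$$L\ \le\ \frac{1+3\gamma}{2(1-\gamma)(\eta-\kappa)}\,(\bar p-\underline p)\,\bar K\,(m+1).$$
In particular, if $\kappa\le0.1$, then $\eta=0.3$ gives $L\le10(\bar p-\underline p)\bar K(m+1)$.

*Proof:* See Appendix F.

We do not claim that the constants in Theorems 3 and 4 are optimal.

## VI. Conclusion

We bounded the efficiency loss of unrestricted supply function bidding under nodal pricing. With single-generator suppliers, bounded prices and a $\kappa$-regular load with $\kappa<1$, each congested line adds at most $\bar pK/(1-\kappa)$ to the bound on the expected loss, and this constant is exact. It remains open whether, for firms with several generators, the number of limited lines can be replaced by the number of congested lines.

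## Appendix A: Proof of Proposition 1

### A. An Exchange Property

This step follows the usual proximity argument for separable convex programs [16]. Introduce the variable $v=A(s+x-d)\in\mathcal F$, and put $\xi=(s,x,v)$ and $M\xi=A(s+x)-v$. Problem (2) minimizes a separable convex function over a box, subject to $M\xi=Ad$.

Let $\xi$ and $\xi'$ be the dispatches at $d$ and $d'$. We claim:

$(*)$ If $Mh=0$ and each $h_j$ lies between $0$ and $\xi_j'-\xi_j$, then $h=0$.

Indeed, $\xi+h$ is feasible at $d$ and $\xi'-h$ is feasible at $d'$. Every convex function $\theta$ of one variable satisfies
$$\theta(\xi_j+h_j)+\theta(\xi_j'-h_j)\le\theta(\xi_j)+\theta(\xi_j').$$
Applied to the terms of the objective, this shows that both new points are optimal. Applied to the squares of the coordinates of $(s,x)$, it shows that both have least norm. The least-norm solution is unique, so $h$ vanishes on $(s,x)$. Then $Mh=0$ gives $h=0$.

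### B. Continuity and Monotonicity

Let $\mathcal Q$ be the closed cone of vectors each of whose nonzero coordinates has the same strict sign as that coordinate of $\xi'-\xi$. By $(*)$ and scaling, $\mathcal Q\cap\ker M=\{0\}$. Compactness gives $\|h\|\le C_{\mathcal Q}\|Mh\|$ on $\mathcal Q$. There are finitely many such cones, so the dispatch is Lipschitz in $d$.

Now let $d'=d+te_i$ with $t>0$. Let $j$ be the coordinate $s_i$ or $x_i$, whose column in $M$ is $a_i$. Write $\xi'-\xi=\alpha e_j+\omega$ with $\omega_j=0$, so that $M\omega=(t-\alpha)a_i$.

- If $\alpha>t$, then $h=\omega+(\alpha-t)e_j$ contradicts $(*)$.
- If $\alpha<0$, then $h=\frac{-\alpha}{t-\alpha}\,\omega+\alpha e_j$ contradicts $(*)$.

Hence both $s_i$ and $x_i$ are nondecreasing and 1-Lipschitz in $d_i$.

### C. The Sum of the Shares

Fix a set $B$ of line limits, and let $\Omega$ be the set of loads at which exactly these limits bind. Let $A_B$ consist of the first row of $A$ and the rows of these lines. Let $J$ be the Jacobian of $s+x$ with respect to $d$, which exists almost everywhere.

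The Lipschitz map $A_B(s+x-d)$ is constant on $\Omega$. Its derivative therefore vanishes almost everywhere on $\Omega$, which gives $A_BJ=A_B$.

For $d\in\Omega$, deleting the slack line limits does not change the dispatch. Otherwise, a small step toward the solution of the relaxed problem would lower the objective, or preserve it and lower the norm. For $h\in\ker A_B$, the relaxed problem is the same at $d+h$ as at $d$. If $h$ is small, its solution still satisfies the deleted limits. So $Jh=0$.

These two facts give $\ker J=\ker A_B$ and $J(J-I)=0$. Thus $J$ is a projection of rank $k+1$, and
$$\sum_n\ell_n+\sum_i\frac{\partial x_i}{\partial d_i}=\operatorname{tr}J=k+1.$$
The second sum is nonnegative, which proves the inequality. All quantities depend only on $Ad$, so the exceptional set is also null in $U$. ∎

## Appendix B: Proof of Proposition 2

### A. Preparation

By Fubini's theorem, it suffices to prove (5) on each line $d=d^0+ze_n$, $z\in\mathbb R$, on which $\varphi$ and $\rho\varphi$ are integrable. We drop the index $n$ and regard all quantities as functions of $z$. Hats refer to the truthful bid.

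Let $W(w)$ be the value of (2) at load $d^0+we_n$ with generator $n$ removed. This function is convex. The value of (2) on the line is $\min_q\{b(q)+W(z-q)\}$, and likewise with $c$ in place of $b$. Hence the prices $p$ and $\hat p$ at bus $n$ are nondecreasing in $z$, and
$$p(z)\in\partial W(z-s(z)),\qquad\hat p(z)\in\partial W(z-\hat s(z)). \tag{9}$$
By (3), $\hat\pi=\Pi(\hat p)$. Therefore
$$\hat\pi-\pi=r-[\Pi(p)-\Pi(\hat p)]. \tag{10}$$

Let $S(y)$ be the largest maximizer of $yq-c(q)$. Define the output withheld at price level $y$ by $\delta_y(z)=(S(y)-s(z))^+$. Then $\Pi(p)=\int_0^{p^+}S(y)\,dy$, and
$$\int_0^{p^+}\delta_y\,dy=\int_s^{\bar s}(p-c'(q))^+dq\le\min\{r,\Pi(p)\}. \tag{11}$$

We also need an integration by parts. For every bounded Lipschitz function $\psi\ge0$,
$$\int\psi'\varphi\,dz\le\int\psi\rho\varphi\,dz. \tag{12}$$
To see this, use (4) to write, for $t>0$,
$$\int[\psi(z+t)-\psi(z)]\varphi(z)\,dz=\int\psi(z)[\varphi(z-t)-\varphi(z)]\,dz\le\int(\rho\varphi)(z)\int_z^{z+t}\psi(z')\,dz'\,dz.$$
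Dividing by $t$ and letting $t\downarrow0$ gives (12), by dominated convergence.

### B. One Price Level

Fix $y>0$. The loads at which truthful bidding pushes the price across $y$ form an interval
$$I_y=\{z:\hat p(z)\le y<p(z)\}.$$
We show that
$$\int_{I_y}\varphi\,dz\ \le\ \int_{\{p>y\}}(\rho\,\delta_y+\ell)\,\varphi\,dz. \tag{13}$$

We may assume that $I_y$ has positive length. Take $z<z'$ in $I_y$. Since $\hat p(z')<p(z)$, (9) and the monotonicity of $\partial W$ give $z'-\hat s(z')\le z-s(z)$. Since $\hat p(z')\le y$, we also have $\hat s(z')\le S(y)$. Hence $z'-z\le S(y)-s(z)$. So $I_y$ has finite endpoints $\alpha<\beta$, and by continuity of $s$,
$$\beta-\alpha\le S(y)-s(\alpha). \tag{14}$$

Set $\psi(z)=0$ for $z\le\alpha$, and
$$\psi(z)=\big(\min\{z,\beta\}-\alpha-s(z)+s(\alpha)\big)^+\qquad\text{for }z>\alpha.$$
This function is Lipschitz. We have $p>y$ on $(\alpha,\infty)$, so (14) gives
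$$0\le\psi\le\delta_y\mathbf 1_{\{p>y\}}.$$

On $(\alpha,\beta)$, the expression in parentheses is nonnegative because $s$ is 1-Lipschitz. So $\psi'=1-\ell$ there. On $(\beta,\infty)$, we have $\psi'\ge-\ell$. Therefore, almost everywhere,
$$\mathbf 1_{I_y}\le\psi'+\ell\,\mathbf 1_{\{p>y\}}.$$
Integrating against $\varphi$ and applying (12) proves (13).

### C. All Price Levels

At every $z$, we have $\Pi(p)-\Pi(\hat p)\le\int_0^\infty S(y)\mathbf 1_{I_y}\,dy$. Multiply (13) by $S(y)$ and integrate over $y$. In the first term, use $S\le\bar s$ and (11). This gives
$$\int[\Pi(p)-\Pi(\hat p)]\varphi\,dz\le\int\big[\bar s\rho\min\{r,\Pi(p)\}+\ell\,\Pi(p)\big]\varphi\,dz.$$
With (10), this proves (5).

For a $\kappa$-regular load, take the constant $\rho=\kappa/\bar s_n$. By (1), the right side of (4) is at least $e^{-\rho t}\varphi(u)+(1-e^{-\rho t})\varphi(u)$. So (4) holds, and (6) follows. ∎

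## Appendix C: Proof of Theorem 1

Average (6) over the equilibrium bids. The left side becomes nonpositive. By Proposition 1 and $\Pi_n\ge0$, we have $\sum_n\ell_n\Pi_n(p_n)\le R$ almost surely. Hence
$$\mathbb E\sum_nr_n\le\frac{\mathbb ER}{1-\kappa}. \tag{15}$$

Next, fix a realization, a set $T\subseteq\mathcal N_g$ and a vector $\Delta$. Let $s'$ be any output profile that vanishes on $T$. Since $p\in\partial G(d-s)$,
$$\sum_nc_n(s_n')+G(d+\Delta-s')\ \ge\ G(d-s)+p^T(s+\Delta)-\sum_{n\notin T}\Pi_n(p_n).$$
Minimizing over $s'$ and using the definition of $r_n$, we get
$$C^*_{-T}(d+\Delta)\ \ge\ C(b,d)-\sum_nr_n+\sum_{n\in T}\Pi_n(p_n)+p^T\Delta. \tag{16}$$

Taking $T=\emptyset$ and $\Delta=0$ gives $L\le\mathbb E\sum_nr_n$. With (15) and $\Pi_n(p_n)\le\bar pK$, this proves (7).

For (8), let $T$ be the set of generators that defines $R$. Let $\Delta_n=\frac{\kappa}{1-\kappa}\bar s_n$ if $n\in T$ and $p_n>0$, and let $\Delta$ vanish elsewhere. Then $p^T\Delta\ge\frac{\kappa}{1-\kappa}R$, and (16) gives
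$$C^*_{k+1}(d)\ge C(b,d)-\sum_nr_n+\frac{R}{1-\kappa}.$$
Take expectations and apply (15). ∎

## Appendix D: Proof of Theorem 2

### A. The Market

We take $K=\bar p=1$. Fix $\delta\in(0,1/2)$ and an integer $J\ge1$, and put $t=\kappa(1-2\delta)$. Let $P$ be a random variable with values $P_0,\dots,P_J$, where
$$P_j=(1-\delta)2^{j-J},\qquad T_j:=\Pr(P\ge P_j)=(1+t)^{-j}.$$

The star has a hub $0$ and $N$ leaves. Every line has limit $f\ge2$. Leaf $n$ has:

- a generator with capacity $1$ and zero cost;
- an exponential load of rate $\kappa$;
- a non-strategic resource with $g_n(x)=(x-f+1-\delta)^+$.

At the hub, put $X=2Nf+5$. Let $g_0$ vanish on $(-\infty,0]$, have slope $P_j$ on $[jX,(j+1)X]$, and keep slope $P_J$ thereafter. Given $P=P_j$, the hub load is uniform on $[jX+Nf+2,\,jX+Nf+3]$. The $N+1$ loads are independent, so the load is $\kappa$-regular.

Every feasible dispatch has $|x_0-d_0|\le Nf$. Hence $x_0>1$, and $x_0$ lies in the piece with slope $P$. The objective of (2) therefore separates across the leaves. Each leaf trades with the hub at the price $P$, whatever the bids are.

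### B. The Equilibrium

Fix a leaf. Put $Y=2f-1+\delta$, $w=d_n-Y$ and $h=d_n+1-\delta$. The ISO values the generator's $q$-th unit of output at:

- $1$ for $q<w$, where the import limit binds;
- $P$ for $w<q<h$;
- $0$ for $q>h$, where the export limit binds.

Consider any bid, with marginal price $\beta(q)=b_n'(q)$. Let $Q$ and $Q_1$ be the lengths of the sets $\{\beta\le P\}$ and $\{\beta\le1\}$. Prices are nonnegative and the cost is zero, so the profit is largest when ties are resolved in the generator's favor. In that case the profit is, almost surely,
$$\begin{cases}h\,\beta(h)^+&\text{if }h<Q,\\ PQ&\text{if }w<Q<h,\\ w\,\beta(w)&\text{if }Q<w<Q_1,\\ Q_1&\text{if }Q_1<w.\end{cases}$$

Take the expectation over $d_n$. Write $Q\Pr(h>Q)=\int_0^Q\frac{d}{dq}[q\Pr(h>q)]\,dq$, and treat $Q\Pr(w>Q)$ and $Q_1\Pr(w>Q_1)$ in the same way. After averaging over $P$, the expected profit is
$$\int_0^1\big[M_q(\beta(q))+e^{-\kappa Y}H_q(\beta(q))\big]\,dq, \tag{17}$$
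where
$$M_q(\beta)=\begin{cases}\Phi_0(\beta)&\text{if }q<1-\delta,\\ e^{-\kappa(q-1+\delta)}\,\Phi_{\kappa q}(\beta)&\text{if }q>1-\delta,\end{cases}$$
$$\Phi_\tau(\beta)=\mathbb E\big[((1-\tau)P+\tau\beta^+)\mathbf 1_{\{\beta\le P\}}\big],$$
$$H_q(\beta)=e^{-\kappa q}\,\mathbb E\big[\kappa q\beta\,\mathbf 1_{\{P<\beta\le1\}}+(1-\kappa q)(\mathbf 1_{\{\beta\le1\}}-P\,\mathbf 1_{\{\beta\le P\}})\big]\in[0,1].$$

We maximize the integrand of (17) for each $q$. It is nondecreasing in $\beta$ on each of $(-\infty,P_0]$, $(P_0,P_1]$, …, $(P_J,1]$, and it vanishes for $\beta>1$. So it suffices to compare the candidates $P_0,\dots,P_J$ and $1$.

For $q<1-\delta$, the candidate $P_0$ is the unique maximizer of $M_q$.

For $q>1-\delta$, observe that
$$\Phi_t(P_j)-\Phi_t(P_{j+1})=P_j\,[T_j-(1+t)T_{j+1}]=0\qquad(0\le j<J), \tag{18}$$
and that
$$\Phi_{\kappa q}(P_j)=\Phi_t(P_j)-(\kappa q-t)\,\mathbb E(P-P_j)^+.$$
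Here $\kappa q-t>\kappa\delta$. Also $\Phi_{\kappa q}(1)=0<P_JT_J=\Phi_{\kappa q}(P_J)$. So the candidate $P_J$ is the unique maximizer of $M_q$.

In both ranges, the advantage over the other candidates is bounded below by a positive number that does not depend on $q$, $f$ or $N$. For large $f$, the term $e^{-\kappa Y}H_q$ therefore does not change the maximizer.

Thus (17) is maximized by offering $1-\delta$ units at the price $P_0$ and the last $\delta$ units at $P_J$. Under this bid, the only ties are with the hub resource. Since $x_0>1\ge s_n$, the least-norm rule resolves them in the generator's favor. The bid attains the maximum of (17) whatever the other bids are, so it is a dominant strategy.

### C. The Loss

Suppose that $d_n\le Y$.

- If $P<P_J$, the generator produces $1-\delta$. The line is almost surely uncongested, and the loss at this leaf is $P\min\{d_n,\delta\}$.
- If $P=P_J$, there is no loss, and the line is congested exactly when $d_n\le\delta$.

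The event $d_n>Y$ has probability $e^{-\kappa Y}$, and the loss at a leaf always lies in $[0,1]$. The ratios $L/N$ and $\mathbb Ek/N$ do not depend on $N$. As $f\to\infty$,
$$\frac LN\to\mathbb E[P;\,P<P_J]\,\frac{1-e^{-\kappa\delta}}{\kappa},\qquad\frac{\mathbb Ek}N\to T_J\,(1-e^{-\kappa\delta}).$$

By (18), $\Phi_t(P_0)=\Phi_t(P_J)$. This reads $(1-t)\mathbb EP+tP_0=P_JT_J$, and so
$$\mathbb E[P;\,P<P_J]=\frac{t}{1-t}\,(P_JT_J-P_0).$$
Letting first $N\to\infty$ and then $f\to\infty$, we obtain
$$\frac{L}{1+\mathbb Ek}\ \to\ \frac{(1-2\delta)(1-\delta)}{1-t}\Big[1-\Big(\frac{1+t}2\Big)^J\Big].$$
This tends to $1/(1-\kappa)$ as $J\to\infty$ and $\delta\to0$, which proves the first statement.

A $\kappa'$-regular load is $\kappa$-regular whenever $\kappa'\le\kappa$. Letting $\kappa'\uparrow1$ proves the second statement. ∎

## Appendix E: Proof of Theorem 3

Condition on $d^0$ and $b$. Then $u$ is Gaussian on $U$ with covariance $\Sigma$. Put $Z_n=\bar s_n\,a_n^T\Sigma^{-1}(u-Ad^0)$. This variable is centered Gaussian with variance $v_n=\tau_n\bar s_n^2/\sigma_n^2$.

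The derivative of $\varphi$ along $a_n$ is $-Z_n\varphi/\bar s_n$. So (4) holds with $\rho=Z_n^+/\bar s_n$. Since $z\le\frac12+\frac12z^2$ for every real $z$,
$$Z_n^+\min\{r_n,\Pi_n(p_n)\}\le\tfrac12r_n+\tfrac12\bar pK(Z_n^+)^2.$$
Moreover, $\mathbb E(Z_n^+)^2=v_n/2$. Substitute into (5), remove the conditioning, and use the equilibrium inequality. This gives
$$\mathbb Er_n\le\bar pK\,(2\,\mathbb E\ell_n+v_n/2).$$

Now sum over $n$, and apply Proposition 1 and the inequality $L\le\mathbb E\sum_nr_n$ from (16). This proves the first bound. The second follows from $k\le m$ and $\sum_i\tau_i=\operatorname{tr}(\Sigma^{-1}\Sigma)=\dim U\le m+1$. ∎

## Appendix F: Proof of Theorem 4

We bound the loss by a local covariance between prices and load.

### A. Localizing the Load

Give $U$ the norm $\|v\|=\min\{\|h\|_1:Ah=v\}/\bar K$. By hypothesis, $\log\varphi$ is $\kappa$-Lipschitz in this norm.

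Let $\zeta\in U$ be independent of $(b,d)$, with density proportional to $e^{-(\eta-\kappa)\|v\|}$. This distribution appears in [17], and we use it only in the analysis. Integration in polar coordinates gives
$$\mathbb E\|\zeta\|=\frac{\dim U}{\eta-\kappa}\le\frac{m+1}{\eta-\kappa}.$$

Let $\mathbb E'$ denote expectation conditional on $(b,u+\zeta)$. By Bayes' rule, the conditional density $\tilde\varphi$ of $u$ has an $\eta$-Lipschitz logarithm. Write $\tilde p=\mathbb E'p$.

Prices have the form $p=A^T\lambda$ with $\lambda\in U$, and we set $\tilde\lambda=\mathbb E'\lambda$. The vector $\zeta$ has mean zero and is independent of $\lambda$. Hence
$$\mathbb E[(p-\tilde p)^Td]=\mathbb E[(\lambda-\tilde\lambda)^Tu]=-\mathbb E[(\lambda-\tilde\lambda)^T\zeta]=\mathbb E[\tilde\lambda^T\zeta].$$
Subtracting the constant $(\bar p+\underline p)/2$ from all nodal prices does not change the last expectation. Therefore
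$$\mathbb E[(p-\tilde p)^Td]\ \le\ \frac{\bar p-\underline p}2\,\bar K\,\frac{m+1}{\eta-\kappa}. \tag{19}$$

### B. Comparison with a Fixed Output

Fix a firm. In this subsection and the next, $s$ is its output vector, $\mathcal X$ its capacity box, and $b$ and $c$ its total bid and total cost. Let $\tilde s=\mathbb E's$, and let $W$ be the value of (2) without the firm. For $\theta\in\{b,c\}$, define
$$V_\theta(d)=\min_{s'\in\mathcal X}\{\theta(s')+W(d-s')\},$$
$$\Gamma_\theta(d)=\theta(\tilde s)+W(d-\tilde s)-V_\theta(d)\ \ge0,$$
$$h_\theta(p)=\max_{s'\in\mathcal X}\{p^T(s'-\tilde s)-\theta(s')+\theta(\tilde s)\}\ \ge0.$$
We claim that
$$\mathbb E'\Gamma_\theta\ \le\ \mathbb E'h_\theta(\nabla W(d-\tilde s))\ \le\ e^\eta\,\mathbb E'h_\theta(\nabla V_\theta(d)). \tag{20}$$

The first inequality holds pointwise, by the subgradient inequality for $W$ at $d-\tilde s$.

For the second, regard $W$ and $V_\theta$ as functions of $u\in U$, and $h_\theta$ as a function of $\lambda$. Put $\theta^*(\lambda)=\max_{s'\in\mathcal X}\{\lambda^TAs'-\theta(s')\}$. Then $V_\theta$ is the infimal convolution of $W$ with the conjugate of $\theta^*$.

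Suppose first that $W$ and $\theta^*$ are smooth. The map $\Psi(y)=y+\nabla\theta^*(\nabla W(y))$ has three properties.

- It satisfies $\nabla V_\theta(\Psi(y))=\nabla W(y)$, and so it is injective.
- Its Jacobian determinant is $\det(I+\nabla^2\theta^*\,\nabla^2W)\ge1$, because a product of two positive semidefinite matrices has nonnegative eigenvalues.
- It satisfies $\Psi(y)-y\in A\mathcal X$, and so $\|\Psi(y)-y-A\tilde s\|\le1$.

A change of variables now gives
$$\int h_\theta(\nabla V_\theta)\,\tilde\varphi\ \ge\ \int h_\theta(\nabla W(y))\,\tilde\varphi(\Psi(y))\,dy\ \ge\ e^{-\eta}\int h_\theta(\nabla W(y))\,\tilde\varphi(y+A\tilde s)\,dy,$$
which is the second inequality in (20).

In general, mollify the convex Lipschitz functions $W$ and $\theta^*$, keeping $h_\theta$ fixed. The gradient of the mollified $\theta^*$ stays in $A\mathcal X$. The mollified functions converge uniformly, and hence so do the infimal convolutions. By convexity, their gradients converge almost everywhere. Bounded convergence completes the proof of (20).

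### C. The Incentive of One Firm

The actual and truthful prices are $p=\nabla V_b$ and $\hat p=\nabla V_c$. Define
$$\chi=\mathbb E'[(p-\tilde p)^Ts],\qquad B=\mathbb E'h_c(\hat p),\qquad j=\mathbb E'c(s)-c(\tilde s)\ge0.$$
By (3), the maximum that defines $h_b(p)$ is attained at $s$. Jensen's inequality then gives $0\le\mathbb E'h_b(p)\le\chi$.

Let $\|v\|_1\le\bar K$. Each $\Gamma_\theta$ is bounded, nonnegative and Lipschitz, so integration by parts gives $|\mathbb E'v^T\nabla\Gamma_\theta|\le\eta\,\mathbb E'\Gamma_\theta$. Since $p-\hat p=\nabla\Gamma_c-\nabla\Gamma_b$, (20) yields
$$|v^T\mathbb E'(p-\hat p)|\le\gamma(B+\chi). \tag{21}$$

We use (21) twice. The firm's truthful profit is $\hat\pi=h_c(\hat p)+\hat p^T\tilde s-c(\tilde s)$. With $v=\tilde s$, we get
$$\mathbb E'[\hat\pi-\pi]=B+j-\chi-\tilde s^T\mathbb E'(p-\hat p)\ \ge\ (1-\gamma)B+j-(1+\gamma)\chi.$$
Next, let $s'$ attain the maximum in $h_c(\tilde p)$. With $v=s'-\tilde s$, we get
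$$h_c(\tilde p)\le B+\gamma(B+\chi).$$
Eliminating $B$, and using $j\ge0$, gives
$$h_c(\tilde p)+j\ \le\ \frac{1+\gamma}{1-\gamma}\,\mathbb E'[\hat\pi-\pi]+\frac{1+3\gamma}{1-\gamma}\,\chi. \tag{22}$$

### D. Summing over Firms

Let $s$ again denote the whole output profile, and let $G^*$ be the convex conjugate of $G$. By (3), $G(d-s)=p^T(d-s)-G^*(p)$. By weak duality,
$$C^*(d)\ge\tilde p^Td-G^*(\tilde p)-\sum_n\Pi_n(\tilde p_n).$$
By Jensen's inequality, $G^*(\tilde p)\le\mathbb E'G^*(p)$. Together these give
$$\mathbb E'[C-C^*]\ \le\ \sum_{\text{firms}}\big(h_c(\tilde p)+j\big)+\chi_0,\qquad\chi_0:=\mathbb E'[(p-\tilde p)^T(d-s)].$$

Monotonicity of $\partial G$, applied to two conditionally independent copies of the load, shows that $\chi_0\ge0$. Also,
$$\chi_0+\sum_{\text{firms}}\chi=\mathbb E'[(p-\tilde p)^Td].$$
Insert (22) and take the full expectation. At an equilibrium, each firm has $\mathbb E[\hat\pi-\pi]\le0$. Hence
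$$L\le\frac{1+3\gamma}{1-\gamma}\,\mathbb E[(p-\tilde p)^Td].$$
The theorem follows from (19). ∎
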